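\documentclass{llncs}

\usepackage{amsmath,amssymb,microtype,enumerate,booktabs}

\renewcommand*{\ge}{\geqslant}
\renewcommand*{\le}{\leqslant}
\newcommand{\cls}[1]{\textup{#1}}
\newcommand{\G}{\mathcal G}
\newcommand{\problembox}[3]{\par\smallskip\noindent
\rule{\textwidth}{0.8pt}
\textbf{#1}\\[-6pt]
\rule{\textwidth}{0.5pt}
\textbf{Instance:} #2\\[3pt]
\textbf{Question:} #3\\[-6pt]
\rule{\textwidth}{0.8pt}\par\smallskip}

\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{Complexity of the Core in Additive Hedonic Games with a Constant Number of Agent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Core with a Constant Number of Agent Types}
\institute{}
\maketitle

\begin{abstract}
Deciding whether an additive hedonic game has a core-stable partition is $\Sigma_2^p$-complete, and Peters (2017) asked what happens when the number of agent types is bounded. We prove that for every sufficiently large constant $k$, the problem for games with $k$ types of interchangeable agents is NEXP-complete if the number of agents of each type is written in binary. If the agents are listed one by one, the problem is in P if and only if $\cls{E}=\cls{NE}$, and it is NP-intermediate otherwise. These results hold for symmetric valuations, and they also hold for one fixed asymmetric table of valuations. In contrast, for every constant $k$, the existence of a strict-core-stable, Nash stable, or individually stable partition is in NP under the first encoding and in P under the second. Finally, if agents with the same valuation function need not be interchangeable, then core existence is $\Sigma_2^p$-complete for asymmetric games with 14 valuation functions, written in binary.
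\end{abstract}

\section{Introduction}

Consider a large organisation whose members split up into teams. Every member belongs to one of a fixed list of professions, and a table says how much someone of profession $i$ gains or loses from each teammate of profession $j$. We are told how many members each profession has. Can teams be formed so that no group of members would all be better off in a team of their own?

This is the question whether an \emph{additive hedonic game} \cite{Banerjee2001,Bogomolnaia2002} has a non-empty \emph{core}. For general additive games, Woeginger \cite{Woeginger2013} proved it to be $\Sigma_2^p$-complete. Peters \cite{Peters2017} showed that it remains so for symmetric and sparse games, and that the same holds for the \emph{strict core}. He concluded by asking about other parameters, among them the number of agent \emph{types}. In our example, the types are the professions.

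There are good reasons to expect this parameter to help. With a constant number of types, there are only polynomially many essentially different coalitions, so we can check in polynomial time whether a partition is core-stable. Moreover, an additive game with a constant number of types is described by a constant number of integers, which seems to leave no room for the gadgets of a reduction. Indeed, we will see that the problem cannot be NP-hard unless $\cls{P}=\cls{NP}$. For games with transferable utility, bounding the number of types does lead to efficient algorithms \cite{AzizKeijzer,Shrot,Ueda}.

In this paper, we show that the core nevertheless remains intractable once the number $k$ of types reaches a certain (large) constant. If the head counts are written in binary, then deciding whether the core is non-empty is NEXP-complete. If the agents are listed one by one, as usual, then the problem has a polynomial-time algorithm if and only if $\cls{E}=\cls{NE}$, the exponential-time analogue of $\cls{P}=\cls{NP}$. So if $\cls{E}\neq\cls{NE}$, it is a problem in NP that is neither in P nor NP-complete; in parameterised terms, it is neither in XP nor para-NP-hard. These results hold for \emph{symmetric} tables given as part of the input. They also hold for a single \emph{fixed} asymmetric table, in which case the input consists of nothing but the head counts.

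The hardness comes from the fact that a core-stable partition may treat identical agents differently. Sort the agents of one type by their utility. We will arrange that the $j$th agent has utility $j-1$ or $j$, so that the sorted list stores a long string of bits. A deviating coalition that needs $j$ agents of this type does best by recruiting the $j$ worst-off ones, and so its success depends on the $j$th bit. Thus, the head counts of a coalition act as \emph{addresses}. Additive valuations can test linear relations between addresses, and this is enough to check the run of a Turing machine.

The other standard solution concepts do not allow this. For every constant $k$, we show that the existence of a strict-core-stable, Nash stable, or individually stable partition is in NP for binary head counts, and in P for the usual encoding. Hence the core and the strict core, which have the same complexity in general, behave very differently here. Because $\cls{NP}\neq\cls{NEXP}$, the separation for binary head counts needs no unproven assumption.

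Peters counts types as the number of different valuation functions. For symmetric games this agrees with our notion. For asymmetric games it is a weaker restriction, since agents with the same valuation function may be valued differently by others. We settle this reading of the question as well: with valuations in binary, 14 valuation functions suffice for $\Sigma_2^p$-completeness.

\section{Preliminaries}

We write $\mathbb N=\{0,1,\dots\}$ and $[M]=\{1,\dots,M\}$. An \emph{additive hedonic game} consists of a finite set $N$ of agents and a valuation function $v_a:N\to\mathbb Z$ for each $a\in N$. The utility of $a$ in a coalition $S\ni a$ is $u_a(S)=\sum_{b\in S\setminus\{a\}}v_a(b)$, so the value $v_a(a)$ plays no role. The game is \emph{symmetric} if $v_a(b)=v_b(a)$ for all $a,b$.

Let $\pi$ be a partition of $N$, and let $u_a(\pi)$ be the utility of $a$ in her coalition of $\pi$. We call $\pi$ \emph{individually rational} if $u_a(\pi)\ge0$ for all $a$. A non-empty coalition $S$ \emph{blocks} $\pi$ if $u_a(S)>u_a(\pi)$ for all $a\in S$. It \emph{weakly blocks} $\pi$ if these inequalities hold weakly and at least one is strict. The partition is \emph{core-stable} if no coalition blocks it, and \emph{strict-core-stable} if no coalition weakly blocks it. It is \emph{Nash stable} if no agent strictly gains by moving to another coalition of $\pi$ or by being alone. It is \emph{individually stable} if the same holds when an agent may only move to coalitions in which nobody values her negatively. Each of these notions implies individual rationality.

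A \emph{table} is a matrix $A\in\mathbb Z^{k\times k}$, and a \emph{population} is a vector $n\in\mathbb N^k$. The game $\G(A,n)$ has $n_i$ agents of \emph{type} $i$, and an agent of type $i$ values every agent of type $j$ at $A_{ij}$. The \emph{composition} of a coalition is the vector $x\in\mathbb N^k$ that counts its members of each type. A member of type $i$ then has utility
\[ u_i(x)=(Ax)_i-A_{ii}. \]
The game $\G(A,n)$ has at most $k$ different valuation functions. Conversely, a symmetric game with $k$ different valuation functions has $k$ types, because equal rows of a symmetric matrix correspond to equal columns.

\problembox{$\boldsymbol k$-TYPE CORE}{A table $A\in\mathbb Z^{k\times k}$ in binary, and a population $n\in\mathbb N^k$ in unary.}{Does $\G(A,n)$ have a core-stable partition?}

\noindent
This is polynomially equivalent to the usual encoding, which lists all valuations, since we can recover the types by testing which pairs of agents are interchangeable. \textsc{compact $k$-type core} is the same problem with $n$ in binary.

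We use the classes $\cls{E}=\cls{DTIME}(2^{O(\ell)})$, $\cls{NE}=\cls{NTIME}(2^{O(\ell)})$, and $\cls{NEXP}=\cls{NTIME}(2^{\ell^{O(1)}})$, where $\ell$ is the input length. Hardness refers to polynomial-time many-one reductions. By padding, $\cls{P}=\cls{NP}$ implies $\cls{E}=\cls{NE}$. By the non-deterministic time hierarchy theorem \cite{SFM}, $\cls{NP}\neq\cls{NEXP}$. A set $L$ of positive integers is in \emph{unary NP} if the language $\{1^m:m\in L\}$ is in NP. All polynomials in this paper have integer coefficients.

\section{Related Work}

The closest work is that of Woeginger \cite{Woeginger2013} and Peters \cite{Peters2017}. Core existence has since been shown to remain $\Sigma_2^p$-complete under other restrictions. Ohta et al.\ \cite{Ohta} prove this for games whose valuations take three values, and Hanaka et al.\ \cite{Hanaka} for symmetric games whose underlying graph has bounded vertex cover number. None of these restrictions bounds the number of types.

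Shrot et al.\ \cite{Shrot}, Ueda et al.\ \cite{Ueda}, and Aziz and de Keijzer \cite{AzizKeijzer} use agent types to obtain efficient algorithms for coalitional games. Ganian et al.\ \cite{Ganian} find Nash and individually stable outcomes of hedonic diversity games in polynomial time when the numbers of colours and of preference types are constant. The polynomial-time part of our Theorem~\ref{thm:others} for these two concepts is an analogue of their result. Our proof uses an averaging argument of Eisenbrand and Shmonin \cite{EisenbrandShmonin}.

Gottesman and Irani \cite{GottesmanIrani} construct a fixed set of tiles for which tiling a square with prescribed corner tiles is NEXP-complete when the side length is given in binary. Our fixed table is a result of the same kind. The difference is that a tile has a position, while agents of the same type are indistinguishable, so positions have to be created by the partition. The connection between unary languages and the question $\cls{E}=\cls{NE}$ is due to Book \cite{Book}.

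Our constructions borrow several devices. The six-agent game with an empty core is from Aziz et al.\ \cite{ABS}, who adapt an example of Banerjee et al.\ \cite{Banerjee2001} and also stabilise it by luring one agent away. Guaranteeing an agent a minimum utility through an outside option is the purpose of the helper players of Peters \cite{Peters2017}. Hanaka et al.\ \cite{Hanaka} use two agents with opposite valuations to make a blocking coalition satisfy a linear equation. Our subsidy problem resembles the cost of stability of Bachrach et al.\ \cite{Bachrach}, but without transferable utility.

\section{A Hard Problem with a Fixed Set of Rules}

We will reduce from a version of satisfiability in which a constant number of rules generates a large CNF formula. There are finitely many \emph{predicates} $Y$ on a set $[M]$, and each gives two \emph{literals} $Y$ and $\lnot Y$. A \emph{rule} $\rho$ is a non-empty set of literals, together with a list of inequalities $e\cdot j\ge b$ in the variables $j=(j_\lambda)_{\lambda\in\rho}$. Here $b\in\mathbb Z$, and $e$ has entries in $\{-1,0,1\}$. A family of sets $X_\lambda\subseteq[M]$, one for each literal, \emph{obeys} $\rho$ if for every $j\in[M]^\rho$ that satisfies the inequalities of $\rho$, there is some $\lambda\in\rho$ with $j_\lambda\in X_\lambda$.

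\problembox{RULE SAT}{An integer $M\ge1$, a set of predicates, and a list of rules.}{Is there a \emph{model}, that is, a family $(X_\lambda)$ that obeys all rules and has $X_{\lnot Y}=[M]\setminus X_Y$ for every predicate $Y$?}

\noindent
We write rules as clauses. For example, $\lnot Y(j)\lor Y'(j+5)$ is the rule with literals $\lnot Y$ and $Y'$ and two inequalities that express $j_{Y'}-j_{\lnot Y}=5$. We always assume that the inequalities of $\rho$ include $j_\lambda\ge1$ for each $\lambda\in\rho$, and that each predicate comes with the rule $Y(j)\lor\lnot Y(j)$. Adding these does not change the set of models.

\begin{proposition}\label{prop:rules}
Let $L$ be in unary \cls{NP}. There are instances $\Phi(m)$ of \textsc{rule sat}, for $m\ge1$, such that $\Phi(m)$ has a model if and only if $m\in L$. The number $M$ and the right-hand sides $b$ are polynomials in $m$, and nothing else depends on $m$.
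\end{proposition}
\begin{proof}
We use the usual computation tableau. There are a deterministic one-tape machine $V$ and polynomials $q=q(m)$ and $W=W(m)\ge m+q+3$ with the following properties. We have $m\in L$ if and only if $V$ accepts $1^m\$y$ for some $y\in\{0,1\}^q$. On each such input, $V$ accepts or rejects within $W-3$ steps, and never moves to the left of the first cell.

Write a configuration as the symbol $\#$ followed by the first $W-1$ tape cells, where the scanned cell also carries the state. Concatenate the first $W$ configurations of a run, repeating the halting one as needed. This gives a word $w_1\dots w_M$ of length $M=W^2$ over an alphabet $\Gamma$ that does not depend on $m$. Each symbol is determined by the three nearest symbols one row earlier, through a fixed function $\delta:\Gamma^3\to\Gamma$ with $\delta(\cdot,\#,\cdot)=\#$. Consider the following conditions on a word $w\in\Gamma^M$.
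\begin{enumerate}[(T1)]
\item For some $y\in\{0,1\}^q$, the prefix $w_1\dots w_{W+1}$ is the initial configuration on $1^m\$y$, followed by $\#$.
\item No $w_j$ carries the rejecting state.
\item $w_{j+W}=\delta(w_{j-1},w_j,w_{j+1})$ for $2\le j\le M-W$.
\end{enumerate}
Conditions (T1) and (T3) force $w$ to describe the run on $1^m\$y$. So a word satisfying all three conditions exists if and only if $m\in L$.

Conditions (T1) and (T2) consist of a constant number of requirements of the form ``$w_j\in\Gamma'$ for all $j$ with $\alpha\le j\le\alpha'$'', where $\Gamma'\subseteq\Gamma$ is fixed and $\alpha,\alpha'$ are polynomials in $m$. Take predicates $Y_t^1,Y_t^2,Y_t^3$ for each $t\in\Gamma$, and these rules:
\begin{itemize}
\item $\bigvee_{t\in\Gamma'}Y^1_t(j)$ with $\alpha\le j\le\alpha'$, for each of the requirements;
\item $\lnot Y^1_t(j)\lor\lnot Y^1_{t'}(j)$, for all $t\neq t'$;
\item $\lnot Y^1_t(j)\lor Y^2_t(j)$ and $\lnot Y^1_t(j)\lor Y^3_t(j)$, for all $t$;
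\item $\lnot Y^1_{t}(j-1)\lor\lnot Y^2_{t'}(j)\lor\lnot Y^3_{t''}(j+1)\lor Y^1_{\delta(t,t',t'')}(j+W)$, for all $t,t',t''$.
\end{itemize}
The three copies ensure that no literal occurs twice in a rule. A word satisfying (T1)--(T3) gives a model, in which $Y_t^1,Y_t^2,Y_t^3$ hold exactly at the positions of $t$. Conversely, take a model. By the rule for (T2) and the rules of the second kind, for each $j$ there is exactly one $t$ such that $Y^1_t$ holds at $j$; call it $w_j$. The rules of the first kind give (T1) and (T2), and those of the last two kinds give (T3).
\end{proof}

\section{Stabilising a Game by Subsidies}

Our first reduction is to a problem in which no partition has to be chosen. All agents stay alone, and we pay them so that they do not form coalitions.

Take an additive game on a non-empty set $C$, whose members we call \emph{clients}. The clients are partitioned into non-empty \emph{groups}, and each group $K$ has a \emph{budget} $\beta_K\in\mathbb N$. A \emph{subsidy} is a function $p:C\to\mathbb N$ with $\sum_{a\in K}p(a)\le\beta_K$ for each group $K$. A non-empty set $S\subseteq C$ \emph{objects} to $p$ if $u_a(S)>p(a)$ for all $a\in S$.

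\problembox{SUBSIDY}{An additive game with groups and budgets.}{Is there a \emph{stabilising} subsidy, that is, one to which no set objects?}

\noindent
Raising payments creates no objections. So we may assume, when convenient, that a stabilising subsidy uses up every budget.

\begin{proposition}\label{prop:subsidy}
Let $L$ be in unary \cls{NP}. There are two families of instances of \textsc{subsidy}, indexed by $m\ge1$, whose $m$th members are yes-instances if and only if $m\in L$. In both, the set of types is fixed, each group is a fixed union of types, and the population and the budgets are polynomials in $m$. In the first family, the table is fixed and has entries in $\{-1,0,1\}$. In the second, the table is symmetric and its entries are polynomials in $m$.
\end{proposition}
\begin{proof}
Let $\Phi=\Phi(m)$ be as in Proposition~\ref{prop:rules}. We describe the asymmetric and the symmetric version together. The clients are as follows.
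\begin{itemize}
\item For each literal $\lambda$, there are $M$ \emph{literal agents} of type $\lambda$.
\item For each rule $\rho$, there is a \emph{leader} $\ell_\rho$.
\item For each inequality of each rule $\rho$, there is an \emph{auditor} $h$ of $\rho$. We write her inequality as $e_h\cdot j\ge b_h$, and set $e_{h,\lambda}=0$ for $\lambda\notin\rho$.
\item In the asymmetric version only, there are $D$ \emph{supporters}.
\end{itemize}
Each leader and each auditor has a type of her own. Let $r_\rho$ be the number of auditors of $\rho$. For $\lambda\in\rho$, let $d_{\rho,\lambda}=1-\sum_h e_{h,\lambda}$, where the sum is over the auditors of $\rho$. We choose $D$ so that $D/2$ is a polynomial in $m$ and, for all $m$, $\rho$ and $h$,
\begin{equation}\label{eq:D}
D/2>M\sum_{\lambda\in\rho}|d_{\rho,\lambda}|\qquad\text{and}\qquad D/2>M\sum_\lambda|e_{h,\lambda}|+|b_h|.
\end{equation}
The valuations are given in Table~\ref{table:subsidy}. The groups and budgets are these:
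\begin{itemize}
\item For each predicate $Y$, the agents of types $Y$ and $\lnot Y$ share the budget $M^2$.
\item Each auditor $h$ forms a group with budget $D+b_h-1$.
\item Each leader $\ell_\rho$ forms a group. Its budget is $r_\rho-1$ in the asymmetric version and $r_\rho D-D/2$ in the symmetric version.
\item The supporters, if any, form a group with budget $0$.
\end{itemize}
All budgets are non-negative, and the instances depend on $m$ as claimed.

\begin{table}[t]
\centering
\begin{tabular}[t]{l@{\quad}l@{\quad}r}
\toprule
$a$ & $b$ & $v_a(b)$\\
\midrule
type $\lambda$ & type $\lambda$ & $1$\\
type $\lambda\in\rho$ & $\ell_\rho$ & $1$\\
auditor $h$ & type $\lambda$ & $e_{h,\lambda}$\\
$\ell_\rho$ & auditor of $\rho$ & $1$\\
$\ell_\rho$ & other leader & $-1$\\
auditor & supporter & $1$\\
supporter & leader & $1$\\
\bottomrule
\end{tabular}\qquad
\begin{tabular}[t]{l@{\quad}l@{\quad}r}
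\toprule
$a$ & $b$ & $v_a(b)=v_b(a)$\\
\midrule
type $\lambda$ & type $\lambda$ & $1$\\
type $\lambda\in\rho$ & $\ell_\rho$ & $d_{\rho,\lambda}$\\
auditor $h$ & type $\lambda$ & $e_{h,\lambda}$\\
$\ell_\rho$ & auditor of $\rho$ & $D$\\
$\ell_\rho$ & other leader & $-D$\\
\bottomrule
\end{tabular}
\medskip
\caption{Valuations among the clients in the asymmetric version (left) and the symmetric version (right). Every other value is $0$.}
\label{table:subsidy}
\end{table}

Call leaders, auditors and supporters \emph{officials}. An official is \emph{keen} in a coalition $S$ if her utility in $S$ exceeds the budget of her group. Write $x_\lambda$ for the number of agents of type $\lambda$ in $S$. Both versions have the following two properties.
\begin{enumerate}[(F1)]
\item Suppose $S$ contains an official, and all its officials are keen. Then there is a rule $\rho$ such that $(x_\lambda)_{\lambda\in\rho}$ satisfies the inequalities of $\rho$, and for each $\lambda\in\rho$, the members of $S$ of type $\lambda$ have utility $x_\lambda$.
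\item Suppose $j\in[M]^\rho$ satisfies the inequalities of $\rho$. Let $S$ consist of $\ell_\rho$, the auditors of $\rho$, all supporters, and $j_\lambda$ agents of each type $\lambda\in\rho$. Then all officials in $S$ are keen, and the members of type $\lambda$ have utility $j_\lambda$.
\end{enumerate}

To prove (F1), note that by \eqref{eq:D}, the utility that an auditor gets from literal agents never exceeds her budget.

In the asymmetric version, a keen auditor therefore needs a supporter, and a keen supporter needs a leader. So $S$ contains a leader $\ell_\rho$. She is keen only if $S$ contains all auditors of $\rho$ and no other leader. Agents of type $\lambda\in\rho$ then have utility $(x_\lambda-1)+1$.

In the symmetric version, a keen auditor needs the leader of her own rule, so again $S$ contains a leader $\ell_\rho$. By \eqref{eq:D}, literal agents change her utility by less than $D/2$. So she is keen only if $S$ contains all auditors of $\rho$ and no other leader. It follows that $S$ contains no other auditor. Agents of type $\lambda\in\rho$ then have utility $(x_\lambda-1)+\sum_he_{h,\lambda}+d_{\rho,\lambda}=x_\lambda$.

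In both versions, an auditor $h$ of $\rho$ has utility at most $e_h\cdot x+D$. Since she is keen, $e_h\cdot x\ge b_h$. This proves (F1).

In (F2), each auditor $h$ has utility $e_h\cdot j+D\ge b_h+D$, and each supporter has utility $1$. The leader has utility $r_\rho$ in the asymmetric version, and more than $r_\rho D-D/2$ in the symmetric version. The utilities of the literal agents are computed as before. This proves (F2).

\smallskip
We now show that a stabilising subsidy exists if and only if $\Phi$ has a model.

$\impliedby$: Let $(X_\lambda)$ be a model. Number the agents of each type $\lambda$ from $1$ to $M$, and pay the $j$th one
\[ p_\lambda(j)=\begin{cases} j&\text{if } j\in X_\lambda,\\ j-1&\text{otherwise.}\end{cases} \]
For each predicate this costs $M(M-1)+M=M^2$. Pay each leader and each auditor her whole budget, and pay the supporters nothing. The function $p_\lambda$ is non-decreasing, so among any $j\ge1$ agents of type $\lambda$, one is paid at least $p_\lambda(j)$.

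Suppose $S$ objects. If $S$ contains no official, take $\lambda$ with $x_\lambda\ge1$. The members of type $\lambda$ have utility $x_\lambda-1\le p_\lambda(x_\lambda)$, so one of them does not gain, a contradiction. Otherwise (F1) applies and gives a rule $\rho$. Its inequalities include $x_\lambda\ge1$ for $\lambda\in\rho$, so $(x_\lambda)_{\lambda\in\rho}\in[M]^\rho$. Since the model obeys $\rho$, we have $x_\lambda\in X_\lambda$ for some $\lambda\in\rho$. The members of this type have utility $x_\lambda=p_\lambda(x_\lambda)$, so again one of them does not gain.

$\implies$: Let $p$ be stabilising. Let $p_\lambda(1)\le\dots\le p_\lambda(M)$ be the sorted payments to the agents of type $\lambda$. The $j$ lowest-paid agents of this type can each obtain $j-1$ on their own. As they do not object, $p_\lambda(j)\ge j-1$. Define
\[ X_\lambda=\{j\in[M]:p_\lambda(j)\ge j\}. \]
The budget of a predicate $Y$ gives $M(M-1)+|X_Y|+|X_{\lnot Y}|\le M^2$, and so $|X_Y|+|X_{\lnot Y}|\le M$.

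Suppose some $j\in[M]^\rho$ satisfies the inequalities of a rule $\rho$, but $j_\lambda\notin X_\lambda$ for all $\lambda\in\rho$. Form the coalition of (F2) from the $j_\lambda$ lowest-paid agents of each type $\lambda\in\rho$. They obtain $j_\lambda>p_\lambda(j_\lambda)$, and all officials are keen, so this coalition objects, a contradiction. Hence the family $(X_\lambda)$ obeys all rules. In particular it obeys $Y(j)\lor\lnot Y(j)$, so $X_Y\cup X_{\lnot Y}=[M]$. By the bound on their sizes, these two sets are complementary, and we have a model.
\end{proof}

\section{The Core with a Constant Number of Types}

We now implement subsidies inside an ordinary additive game. This gives the following theorem, from which the lower bounds of this section will follow.

\begin{theorem}\label{thm:simulation}
Let $L$ be in unary \cls{NP}.
\begin{enumerate}[(a)]
\item There are a table $A$ with entries between $-24$ and $12$ and a population $n(m)$ whose entries are polynomials in $m$, such that for all $m\ge1$, the game $\G(A,n(m))$ has a core-stable partition if and only if $m\in L$.
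\item The same equivalence can be achieved with a symmetric table $A(m)$ of fixed size and a population $n(m)$, where all entries of both are polynomials in $m$.
\end{enumerate}
\end{theorem}

Payments will be made in \emph{tokens}, which are agents that clients like but that never join a blocking coalition. A token benefits every client of the right group in its coalition, so we have to keep the clients apart. To do this, we add as many \emph{hosts} as there are clients, and make each host insist on a client of her own. Hosts can insist because each could otherwise deviate with an \emph{outsider} $g$. A small gadget ensures that $g$ is always available for this deviation.

The gadget has agents $s_1,\dots,s_6$, with indices modulo 6. For odd $i$, the agents $s_i$ and $s_{i+1}$ value each other at $6$, the agents $s_{i+1}$ and $s_{i+2}$ value each other at $5$, and the agents $s_i$ and $s_{i+2}$ value each other at $4$. In addition, $s_2$ values $g$ at $12$. Every other value that a gadget agent assigns to another agent is at most $-24$.

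\begin{lemma}\label{lem:gadget}
In any additive game containing this gadget, the following hold.
\begin{enumerate}[(a)]
\item Every core-stable partition contains the coalition $\{s_2,g\}$.
\item If an individually rational partition contains $\{s_2,g\}$, $\{s_5,s_6,s_1\}$ and $\{s_3,s_4\}$, then no blocking coalition contains a gadget agent.
\end{enumerate}
\end{lemma}
\begin{proof}
For odd $i$, let $T_i=\{s_i,s_{i+1},s_{i+2}\}$. Its members have utilities $10$, $11$ and $9$, in this order. The positive values of a gadget agent sum to at most $23$. So if a coalition contains gadget agents and gives them all non-negative utility, then it is a subset of one of $T_1$, $T_3$, $T_5$, $\{s_1,s_3,s_5\}$ and $\{s_2,g\}$. Only such coalitions are relevant below.

(a) Let $\pi$ be individually rational with $\{s_2,g\}\notin\pi$. If $T_i\in\pi$, then $s_{i+2}$, $s_{i+3}$ and $s_{i+4}$ have utilities at most $9$, $5$ and $6$, so $T_{i+2}$ blocks. If no $T_i$ is in $\pi$, then $s_1$, $s_2$ and $s_3$ have utilities at most $8$, $6$ and $8$, so $T_1$ blocks.

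(b) Agent $s_2$ cannot obtain more than $12$. Without $s_2$, the agents $s_5$, $s_6$ and $s_1$ cannot obtain more than $10$, $11$ and $9$. Without these four, $s_3$ and $s_4$ cannot obtain more than $6$.
\end{proof}

Take an instance of \textsc{subsidy} with $c$ clients and total budget $\beta=\sum_K\beta_K$. We build a game in an asymmetric version and, if the instance is symmetric, also in a symmetric version. Its agents are:
\begin{itemize}
\item the clients, who keep their valuations for each other;
\item for each group $K$, a set of $\beta_K$ \emph{tokens} of $K$;
\item $c$ \emph{hosts} and, in the symmetric version only, $c$ \emph{chaperones};
\item the outsider $g$ and the gadget agents $s_1,\dots,s_6$.
\end{itemize}
Let $H=c\beta+13$ and $\Omega=(c+1)H$. Table~\ref{table:core} lists the new valuations. There, $-\infty$ stands for a number $-Z$, where $Z\ge24$ exceeds the sum of the positive values of any one agent. In the asymmetric version, the negative values of the gadget are $-24$. In the symmetric version they are $-\infty$, and all values assigned by gadget agents are reciprocated.

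\begin{table}[t]
\centering
\begin{tabular}[t]{l@{\quad}l@{\quad}r}
\toprule
$a$ & $b$ & $v_a(b)$\\
\midrule
client in $K$ & token of $K$ & $1$\\
host & client & $1$\\
host & host & $-2$\\
host & $g$ & $1$\\
$g$ & host & $1$\\
\bottomrule
\end{tabular}\qquad
\begin{tabular}[t]{l@{\quad}l@{\quad}r}
\toprule
$a$ & $b$ & $v_a(b)=v_b(a)$\\
\midrule
client in $K$ & token of $K$ & $1$\\
host & token & $c$\\
host & client & $H$\\
chaperone & client & $-H$\\
host & chaperone & $\Omega$\\
host & $g$ & $\Omega+H$\\
host & host & $-\infty$\\
chaperone & chaperone, $g$ & $-\infty$\\
$g$ & client, token & $-\infty$\\
\bottomrule
\end{tabular}
\medskip
\caption{Valuations that implement subsidies in the asymmetric version (left) and the symmetric version (right). Values given neither here nor in the text are $0$.}
\label{table:core}
\end{table}

\begin{lemma}\label{lem:core}
In either version, the game has a core-stable partition if and only if there is a stabilising subsidy.
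\end{lemma}
\begin{proof}
We start with an observation about the symmetric version.
\begin{quote}
$(*)$ Let $S\not\ni g$ be a coalition in which all utilities are non-negative and some host has utility at least $\Omega+H$. Then $S$ contains exactly one host, exactly one chaperone, and at least one client.
\end{quote}
Indeed, $S$ contains at most one host and at most one chaperone because of the $-\infty$ values. Without a chaperone, the host obtains at most $cH+c\beta<\Omega$. With a chaperone but no client, she obtains at most $\Omega+c\beta<\Omega+H$.

$\impliedby$: Let $p$ be a stabilising subsidy that uses up every budget. Let $\pi$ contain the three coalitions of Lemma~\ref{lem:gadget}(b). Further, for each client $a$, let $\pi$ contain a coalition made up of $a$, one host, $p(a)$ tokens of the group of $a$, and, in the symmetric version, one chaperone. Then $u_a(\pi)=p(a)$, and $\pi$ is individually rational. Suppose $S$ blocks $\pi$. By Lemma~\ref{lem:gadget}(b), $S$ contains no gadget agent.

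In the asymmetric version, tokens always have utility $0$, so $S$ contains no token. Clients value hosts and $g$ at $0$. So if $S$ contained a client, then $S\cap C$ would object to $p$. Thus $S$ contains no client. A host in $S$ would then have utility at most $1$, which she already has in $\pi$. This leaves $S=\{g\}$, which does not block.

In the symmetric version, all members of $S$ have positive utility. If $g\in S$, then $S$ consists of $g$ and one host. This host obtains $\Omega+H$, and she has at least this much in $\pi$. So $g\notin S$. If $S$ contains a host, then $(*)$ applies, and the chaperone in $S$ obtains at most $\Omega-H$, which is her utility in $\pi$. So $S$ contains no host. Without a host, a chaperone obtains at most $0$, and a token obtains at most $c$, while it has $c+1$ in $\pi$. Hence $S\subseteq C$, and $S$ objects to $p$, a contradiction.

$\implies$: Let $\pi$ be core-stable. By Lemma~\ref{lem:gadget}(a), $\{s_2,g\}\in\pi$. So $g$ strictly prefers to be paired with a host. Since no such pair blocks, each host has utility at least $1$ in the asymmetric version, and at least $\Omega+H$ in the symmetric version.

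We claim that the hosts lie in $c$ different coalitions, each containing a client. In the symmetric version, this follows from $(*)$. In the asymmetric version, a coalition with $t\ge1$ hosts contains at least $2t-1$ clients. If $c'$ coalitions contain hosts, then summing over them gives $c\ge2c-c'$. Hence $c'=c$, and the claim follows.

There are only $c$ clients. So each client $a$ is the only client in her coalition, and she is together with exactly one host. In the symmetric version, $(*)$ shows that she is also together with exactly one chaperone, whose value cancels that of the host. Hence $u_a(\pi)$ is the number of tokens of her group in her coalition. Call this number $p(a)$. No token is counted twice, so $p$ is a subsidy. A set objecting to $p$ would block $\pi$, so $p$ is stabilising.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:simulation}]
Apply the asymmetric version of Lemma~\ref{lem:core} to the first family of Proposition~\ref{prop:subsidy}, and the symmetric version to the second. We add one type of token per group and at most nine further types, so the number of types does not depend on $m$. The numbers $c$ and $\beta_K$ are polynomials in $m$, and hence so is the population. In the asymmetric version, all valuations are constants between $-24$ and $12$. In the symmetric version, $H$ and $\Omega$ are polynomials in $m$, and $Z$ can be chosen as a polynomial in $m$.
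\end{proof}

We apply Theorem~\ref{thm:simulation} to one universal set. Fix a standard encoding of triples $(U,w,t)$ as bit strings, where $U$ is a non-deterministic one-tape machine, $w$ is an input, and $t$ is a number in binary, such that the length of the code is linear in the total length of its three parts. Let $L^*$ be the set of numbers $m$ with binary expansion $1z$, where $z$ encodes a triple such that $U$ accepts $w$ within $t$ steps. Since $t\le m$, the set $L^*$ is in unary NP.

Let $A^*$ be the table that Theorem~\ref{thm:simulation}(a) gives for $L^*$, and let $k_0$ be the larger of the numbers of types in parts (a) and (b). We can always add types with no agents, so we regard both constructions as having $k$ types for any $k\ge k_0$.

\begin{theorem}\label{thm:nexp}
For every $k\ge k_0$, \textsc{compact $k$-type core} is \cls{NEXP}-complete. It remains so if the table is fixed to be $A^*$. It also remains so if the table is part of the input and required to be symmetric.
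\end{theorem}
\begin{proof}
For membership, let $\nu$ be the number of agents, and guess a partition. A blocking coalition with composition $x\neq0$ exists if and only if, for each $i$ with $x_i\ge1$, at least $x_i$ agents of type $i$ have utility less than $u_i(x)$. There are at most $(\nu+1)^k$ compositions to check. So for every fixed $k$, \textsc{$k$-type core} is in NP and \textsc{compact $k$-type core} is in NE.

For hardness, take a language accepted by a non-deterministic one-tape machine $U$ in time $2^{f(|w|)}$, where $f$ is a polynomial. Map $w$ to the number $m_w$ that encodes $(U,w,2^{f(|w|)})$. This number has $O(|w|+f(|w|))$ bits, and $w$ is in the language if and only if $m_w\in L^*$. Evaluating the fixed polynomials of Theorem~\ref{thm:simulation} at $m_w$, in binary, takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:intermediate}
For every $k$, \textsc{$k$-type core} is in \cls{NP}, and it is not \cls{NP}-hard unless $\cls{P}=\cls{NP}$. For every $k\ge k_0$, it is in \cls{P} if and only if $\cls{E}=\cls{NE}$. These statements also hold under either of the two restrictions of Theorem~\ref{thm:nexp}.
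\end{theorem}
\begin{proof}
We have just seen membership in NP. We next shrink the table, using the following theorem of Frank and Tardos \cite{FrankTardos}. Given $a\in\mathbb Q^k$ and a positive integer $R$, one can find in polynomial time a vector $\bar a\in\mathbb Z^k$ with $\|\bar a\|_\infty\le2^{4k^3}R^{k(k+2)}$ such that $a\cdot d$ and $\bar a\cdot d$ have the same sign for all $d\in\mathbb Z^k$ with $\|d\|_1\le R-1$.

Take an instance with $\nu\ge2$ agents. The preference of type $i$ between compositions $x$ and $x'$ is given by the sign of $(A(x-x'))_i$, and $\|x-x'\|_1\le\nu$. So applying the theorem to each row of $A$ with $R=\nu+1$ changes no preferences. For fixed $k$, we obtain an equivalent instance $z$ of \textsc{compact $k$-type core} with $O(\log\nu)$ bits.

The number with binary expansion $1z$ is at most polynomial in $\nu$. Writing it in unary reduces \textsc{$k$-type core} to a language over a one-letter alphabet. By a theorem of Berman \cite{Berman}, no such language is NP-hard unless $\cls{P}=\cls{NP}$.

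If $\cls{E}=\cls{NE}$, then \textsc{compact $k$-type core} is in E. We can then decide the instance $z$ in time $2^{O(\log\nu)}$, which is polynomial.

Conversely, let $k\ge k_0$, and suppose that \textsc{$k$-type core}, or one of its two restrictions, is in P. For a language in NE, the polynomial $f$ in the proof of Theorem~\ref{thm:nexp} can be taken to be linear, so $m_w=2^{O(|w|)}$. Theorem~\ref{thm:simulation} gives an instance whose size is polynomial in $m_w$, even with the population in unary. Solving it decides the language in time $2^{O(|w|)}$. Hence $\cls{E}=\cls{NE}$.
\end{proof}

\noindent
Since $\cls{E}\neq\cls{NE}$ implies $\cls{P}\neq\cls{NP}$, it follows that for $k\ge k_0$, the problem \textsc{$k$-type core} is NP-intermediate if and only if $\cls{E}\neq\cls{NE}$.

We also learn exactly how the core can depend on a polynomially growing population. By Theorem~\ref{thm:simulation}(a) and membership in NP, the sets
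\[ \{m\ge1:\G(A,n(m))\text{ has a core-stable partition}\}, \]
for fixed tables $A$ and polynomial populations $n(m)$, are precisely the sets in unary NP. Jones and Selman \cite{JonesSelman} showed that these are the first-order spectra, that is, the sets of sizes of finite models of first-order sentences.

\section{The Core with a Constant Number of Valuation Functions}

In an asymmetric game, agents with the same valuation function can still differ in how others value them. This leaves enough room to encode a formula, and Lemma~\ref{lem:core} gives a short proof that the full hardness of the core returns.

\begin{theorem}\label{thm:functions}
Deciding whether an additive game has a core-stable partition is $\Sigma_2^p$-complete for (not necessarily symmetric) games with at most 14 different valuation functions, where all agents are listed and values are written in binary.
\end{theorem}
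\begin{proof}
Membership holds for all additive games. For hardness, take a formula $\psi(x_1,\dots,x_m,y)$ in conjunctive normal form with at most three literals per clause and $m\ge1$. It is $\Sigma_2^p$-complete to decide whether some assignment to the $x$-variables makes $\psi$ unsatisfiable \cite{Stockmeyer}. We reduce this problem to \textsc{subsidy}, starting from the textbook reduction of satisfiability to subset sum.

Consider vectors with one coordinate for each variable, one for each clause, and one \emph{start} coordinate. The target $\tau$ has entry $3$ at each clause and entry $1$ elsewhere. We define the following \emph{items}.
\begin{itemize}
\item For each literal $\lambda$, an item whose vector $w_\lambda$ has entry $1$ at the variable of $\lambda$ and at each clause containing $\lambda$, and entry $0$ elsewhere.
\item For each clause, two \emph{slack} items with the unit vector of that clause.
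\item A \emph{start} item with the unit vector of the start coordinate.
\item For each $x_i$, a \emph{trap} with vector $\tau-w_{x_i}-w_{\lnot x_i}$.
\end{itemize}
A \emph{solution} is a set of items with sum $\tau$. By the start coordinate, a solution contains exactly one item that is a trap or the start item. If this is the trap of $x_i$, then the coordinate of $x_i$ forces the solution to contain both $x_i$ and $\lnot x_i$; and these three items do form a solution. If it is the start item, then the literals in the solution form a satisfying assignment of $\psi$; and every satisfying assignment can be completed to a solution by the start item and slack items.

Suppose we want to destroy all solutions by deleting at most $m$ of the $2m$ items for $x$-literals. Because of the traps, we must delete exactly one literal of each $x_i$. We then succeed if and only if the remaining $x$-literals form an assignment that makes $\psi$ unsatisfiable.

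All entries have absolute value at most $3$. So if there are $I$ items, we can read the vectors as integers in base $3I+4$ without changing the set of solutions. From now on, the items and $\tau$ are such integers.

The clients are the items, a leader $\ell$, and two auditors $h^+$ and $h^-$. Every item values $\ell$ at $1$, and $\ell$ values both auditors at $1$. Auditor $h^+$ values each item at its integer, and $\ell$ at $1-\tau$. Auditor $h^-$ values each item at minus its integer, and $\ell$ at $1+\tau$. All other values are $0$. The $x$-literals form a group with budget $m$, the leader forms a group with budget $1$, and the remaining clients form a group with budget $0$.

We may assume that $\ell$ is paid $1$. An objecting set must contain $\ell$: without her no item gains, and without her and the items no auditor gains. For $\ell$ to gain, the set must contain both auditors. Both auditors gain if and only if the items in the set sum to $\tau$, and an item gains if and only if it is unpaid. So a subsidy is stabilising if and only if the unpaid items contain no solution. By the above, such a subsidy exists if and only if some $x$-assignment makes $\psi$ unsatisfiable.

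Now apply the asymmetric version of Lemma~\ref{lem:core}. The budgets sum to $m+1$, so the game has polynomial size. The clients use five valuation functions: one for the $x$-literals, one for the other items, and one each for $\ell$, $h^+$ and $h^-$. The tokens use one, the hosts use one, and $g,s_1,\dots,s_6$ use seven. This makes 14.
\end{proof}

\section{Strict Core, Nash Stability and Individual Stability}

The core-stable partitions behind Theorem~\ref{thm:simulation} use coalitions with many different compositions. For the other solution concepts, a constant number always suffices.

\begin{theorem}\label{thm:others}
Fix $k$, and let ``stable'' mean one of strict-core-stable, Nash stable, and individually stable. If an additive game with $k$ types has a stable partition, then it has one whose coalitions have at most $3^k$ different compositions. Deciding whether a stable partition exists is in \cls{NP} if the population is written in binary, and in \cls{P} if it is written in unary.
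\end{theorem}
\begin{proof}
Take a stable partition $\pi$ that minimises the sum of $\|x\|_2^2$ over the compositions $x$ of its coalitions, counted with multiplicity. Each entry of a composition is zero, odd, or positive and even. So if there are more than $3^k$ different compositions, then two coalitions $R$ and $R'$ have compositions $x\neq x'$ with the same support and the same parities. Split $R\cup R'$ into two new coalitions, each with composition $y=(x+x')/2$. This decreases the sum, so it is enough to show that the new partition is stable.

\emph{Strict core.} In $\pi$, agents of the same type have the same utility. Otherwise, replacing the better-off agent by the worse-off one in the coalition of the former gives a weakly blocking coalition. Hence $u_i(x)=u_i(x')=u_i(y)$ for all $i$ in the support. No utility changes, so the new partition is strict-core-stable.

\emph{Nash and individual stability.} An agent of type $i$ who moves to a coalition with composition $z$ obtains $(Az)_i$. Whether she is allowed to move depends only on $i$ and the support of $z$. We check the three kinds of moves that involve a new coalition.
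\begin{itemize}
\item An agent from an unchanged coalition moves to a new one. She obtains $(Ay)_i\le\max\{(Ax)_i,(Ax')_i\}$. If she gains, she would also have gained by moving to $R$ or $R'$.
\item An agent moves from a new coalition to an unchanged one, or chooses to be alone. She had $u_i(y)\ge\min\{u_i(x),u_i(x')\}$. If she gains, then an agent of type $i$ in $R$ or $R'$ would have gained from the same move.
\item An agent moves between the two new coalitions, and gains $A_{ii}$. In $\pi$, the gains of agents of type $i$ from moving from $R$ to $R'$ and from $R'$ to $R$ add up to $2A_{ii}$. So if $A_{ii}>0$, one of them was positive.
\end{itemize}
In each case, an allowed profitable move contradicts the stability of $\pi$.

So we may use as a certificate a list of at most $3^k$ compositions with multiplicities, whose weighted sum is $n$. For $\nu\ge2$ agents, it has $O(\log\nu)$ bits. Nash and individual stability can be checked directly from the list. For the strict core, we first check that all agents of each type $i$ have the same utility $w_i$. A weakly blocking coalition then exists if and only if, for some set $J$ of types that occur in the game and some $i_0\in J$, there is an integer vector $z$ with support $J$ such that
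\[ 1\le z_i\le n_i\ \text{ and }\ u_i(z)\ge w_i\ \text{ for all } i\in J,\qquad u_{i_0}(z)\ge w_{i_0}+1. \]
These are at most $k2^k$ integer programs in at most $k$ variables. By Lenstra's theorem \cite{Lenstra}, feasibility of an integer program with a fixed number of variables can be decided in polynomial time. This proves membership in NP. If the population is written in unary, we can try all certificates in polynomial time.
\end{proof}

\noindent
Since $\cls{NP}\neq\cls{NEXP}$, Theorems~\ref{thm:nexp} and~\ref{thm:others} show that for $k\ge k_0$, \textsc{compact $k$-type core} has no polynomial-time many-one reduction to any of these three problems with a constant number of types.

\section{Conclusions and Open Problems}

We have determined the complexity of core existence in additive hedonic games with a sufficiently large constant number of types. The problem is NEXP-complete for binary head counts, and in the usual encoding it is in P exactly if $\cls{E}=\cls{NE}$. If we only bound the number of valuation functions of an asymmetric game, the problem stays $\Sigma_2^p$-complete.

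With a constant number of types, searching for a blocking coalition is easy. The difficulty lies in deciding how unequally to treat equal agents. The strict core forbids unequal treatment, and this is why it becomes tractable.

Our constant $k_0$ comes from a universal Turing machine, and we have not tried to make it small. It would be interesting to know the least number of types for which hardness holds, and to find algorithms for two or three types. Our two restrictions are also separate ones: the fixed table is not symmetric, and the symmetric tables have entries that grow polynomially with the population.

For the strict core, Theorem~\ref{thm:others} leaves open whether there is a polynomial-time algorithm for binary head counts when $k$ is constant and the table is part of the input. Goemans and Rothvoss \cite{GoemansRothvoss} obtained such an algorithm for bin packing with a constant number of item sizes. Finally, one could ask whether sorted utilities can store a computation in other models, such as fractional hedonic games with a constant number of types.

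\end{document}
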